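# Chaotic Bursting in Soft-threshold Integrate-and-Fire Networks on the Ring with Strong Inhibition and Short Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulated ring networks with delayed inhibition show irregular activity far from their primary instabilities. We prove that such networks can be chaotic. We consider soft-threshold integrate-and-fire neurons with threshold-linear intensity, suprathreshold drive, and purely inhibitory cosine coupling, $J_0<J_1<0$. The delay $D$ is small and $|J_0|$ is of order $D^{-5/2}$. Narrow population bursts are then governed by an explicit Lorenz map, which is expanding when $|J_0|D^{5/2}$ lies below an explicit threshold. In that range, the exact mean-field limit and the neural field approximation of Forbes et al. both have invariant sets of positive entropy, on which bursts switch irregularly between opposite points of the ring. In the same range, the long-time burst statistics of the all-to-all stochastic network converge to the absolutely continuous invariant measure of the folded map. This holds for all initial voltages not exceeding the resting potential, when first the network size tends to infinity and then the synaptic weight tends to zero. Above a second explicit threshold, the mean-field equations have an orbitally stable standing wave.

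**MSC codes.** 92B20, 92C20, 37E05, 34K23, 60G55

## 1. Introduction

The rhythms of neural populations vary from cycle to cycle in strength and location. This variability could be amplified spiking noise, or it could be deterministic chaos of the population. The ring model [4] is a minimal setting in which to separate the two. Roxin, Brunel, and Hansel showed that its threshold-linear rate equation, with one delay, supports standing and traveling waves, and they observed aperiodic regimes numerically [21].

Forbes, Grossman, Avery, Goh, and Ocker [8] studied the corresponding network of soft-threshold leaky integrate-and-fire (sLIF) neurons. Using an approximate neural field equation [17], they located its saddle-node, Hopf, Turing, and Turing–Hopf instabilities. Past the two oscillatory instabilities, their simulations of both the field and the network displayed complicated mixed-mode patterns. They left these patterns and their secondary instabilities for future work.

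Weakly nonlinear theory [22] and numerical continuation [18] describe regular waves in delayed rings. Collective chaos has been found numerically in two coupled inhibitory populations [3] and in delayed quadratic integrate-and-fire networks [19]. Rigorous results for related spiking models concern equilibria [5], Hopf bifurcations [6], wandering bumps [1], and oscillations at long delays [20]. To our knowledge, chaos has not been proved for the delayed cosine ring, even for its rate equation.

Here, we find a part of the phase diagram, beyond both oscillatory instabilities, where the nonlinear dynamics can be computed. Inhibition is strong, the delay is short, and activity comes in narrow bursts. A flat voltage profile lets many neurons fire, so weak spatial modulation causes a large burst. This produces the square-root singularity of a Lorenz map [11].

Fix any resting potential above threshold and any ratio $J_1/J_0\in(0,1)$. There remains one parameter $g\propto|J_0|D^{5/2}$, with two explicit thresholds $g_c$ and $g_s$. We prove three results.

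(Section 3.2) *Chaotic mean-field solutions.* For $g<g_c$ and small $D$, the exact mean-field limit, the field equation of [8], and the classic field equation all have invariant sets of positive entropy.

(Section 3.3) *Standing waves.* For small $D$, these equations have a standing wave that is stable if $g>g_s$ and unstable if $g<g_s$.

(Section 3.4) *Chaotic statistics of the spiking network.* For $g<g_c$, time averages in the all-to-all stochastic network approach those of the chaotic map, in an iterated limit of many neurons and weak synapses. The initial voltages need only be at most the resting potential.

## 2. The model

We use the network of [8], with unit membrane time constant and reset to zero. Neuron $i$ lies at $x_i=2\pi i/N$. Its spike count $n_i$ has intensity $f(v_i)$, where $f(v)=(v-1)_+$. We write the coupling coefficients as $J_0=-K$ and $J_1=-\kappa K$, so that

$$dv_i=(E-v_i)\,dt-\frac KN\sum_{j=1}^N\big(1+\kappa\cos(x_i-x_j)\big)\,dn_j(t-D)-v_i(t^-)\,dn_i(t).\tag{2.1}$$

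Throughout, $E>1$, $0<\kappa<1$, and

$$a=E-1,\qquad g=\frac{4\sqrt2}{15\pi}KD^{5/2}.\tag{2.2}$$

We hold $E,\kappa,g$ fixed as $D\to0$. Since every synapse is inhibitory, voltages that start at or below $E$ stay there.

### 2.1. Mean-field theory

Let $\langle\cdot\rangle$ denote the average over the ring. A firing rate $r$ produces the inhibitory current

$$I(x,t)=K\big\langle(1+\kappa\cos(x-\cdot))\,r(\cdot,t-D)\big\rangle .$$

The exact limit of (2.1) as $N\to\infty$, with $K$ and $D$ fixed, is

$$dV=(E-V-I)\,dt-V(t^-)\,dn,\qquad r(x,t)=\mathbb Ef(V(x,t)),\tag{2.3}$$

where $n$ has intensity $f(V)$ (Appendix 5.7). We identify a solution with its voltage distributions. The approximation in [8] is

$$\partial_tV=E-V-I-rV,\qquad r=f(V).\tag{2.4}$$

Dropping the reset gives the classic field equation

$$\partial_tV=E-V-I,\qquad r=f(V),\tag{2.5}$$

which is satisfied by the total input in the rate model of [21]. We call (2.3)–(2.5) the *mean-field equations*. Each is solved uniquely in steps of length $D$, because $I$ is known at the start of each step.

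## 3. Results

### 3.1. Bursts and the Lorenz map

We separate the synaptic part of the voltage from the effect of resets:

$$V=1+a(u-Q),\qquad u(x,t)=1-A(t)+\operatorname{Re}\big(B(t)e^{-ix}\big).\tag{3.1}$$

With $\rho=r/a=\mathbb E(u-Q)_+$, the amplitudes obey

$$\dot A=-A+K\langle\rho(\cdot,t-D)\rangle,\qquad \dot B=-B-\kappa K\langle e^{ix}\rho(\cdot,t-D)\rangle .\tag{3.2}$$

The *deficit* $Q\ge0$ decays at unit rate and is increased only by resets. No neuron fires while $A-|B|>1$.

An *onset* is a time at which $A-|B|=1$ and there has been no firing during the preceding delay interval. A *burst* is the activity between consecutive onsets. Put $y=B/A$. At an onset, $u$ touches zero at $x=\arg y$, and $z=|y|$ measures the depth of spatial modulation.

The following formal calculation is justified in Appendix 5.3. Suppose that $y=z>0$ at an onset. Then $B=b:=z/(1-z)$ and $A=1+b$. Until inhibition arrives, $u\approx t-bx^2/2$. The burst therefore has strength

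$$\mu=K\int_0^D\big\langle(t-bx^2/2)_+\big\rangle\,dt=\frac g{\sqrt b}.\tag{3.3}$$

It moves $(A,B)$ to $(1+b+\mu,\ b-\kappa\mu)$. The subsequent decay preserves $B/A$, so the next value of $y$ is

$$F(z)=-\kappa+\frac{z+\kappa}{1+\nu(z)},\qquad \nu(z)=(1-z)\mu=\frac{g(1-z)^{3/2}}{\sqrt z}.\tag{3.4}$$

The time to the next onset is $\tau(z)=\log\big(1+b+\mu-|b-\kappa\mu|\big)$.

We extend $F$ by $F(ze^{i\phi})=F(z)e^{i\phi}$. On $[-\kappa,\kappa]\setminus\{0\}$ it is an odd Lorenz map with two increasing branches. Its *folded map* $T=|F|$ is continuous on $[0,\kappa]$, with $T(0)=\kappa$. The next burst stays in place if $F(z)>0$ and moves to the opposite point if $F(z)<0$.

Define

$$g_c=\min_{0<z\le\kappa}\frac{4z^2+2\kappa z+\kappa-z}{2\sqrt z\,(1-z)^{5/2}}>0,\qquad g_s=\frac{\sqrt\kappa\,(3-2\kappa)}{3\sqrt3\,(1-\kappa)^{5/2}}.\tag{3.5}$$

For $\kappa=1/2$, these are approximately $1.11$ and $1.54$. Let $\Omega_\delta$ be the set of real orbits $(y_n)_{n\in\mathbb Z}$ of $F$ with $\delta\le|y_n|\le\kappa$. Let $\Sigma_\delta$ be the set of their sign sequences.

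**Proposition 3.1.** *Let $0<g<g_c$. Then $\lambda:=\inf_{(0,\kappa]}F'>1$, and the following hold.*

*(a) The sign sequence identifies $\Omega_\delta$ with the subshift $\Sigma_\delta$, and $\lim_{\delta\to0}h_{\rm top}(\Sigma_\delta)\ge\log\lambda$.*

*(b) Given $m$, if $g$ is small enough, some $\Sigma_\delta$ contains every sequence with at most $m$ equal consecutive signs.*

*(c) $T$ has exactly one absolutely continuous invariant probability measure $\mathfrak m$. Under $\mathfrak m$, the sequence $\operatorname{sign}F(T^nz)$ has entropy at least $\log\lambda$.*

### 3.2. Chaotic mean-field solutions

**Theorem 3.2.** *Fix $E>1$, $0<\kappa<1$, $0<g<g_c$, and $\delta>0$. For all sufficiently small $D$, each mean-field equation has the following properties.*

*(a) Every $(y_n)\in\Omega_\delta$ determines a solution, defined for all real $t$ and even in $x$, whose onsets $t_n$ satisfy*

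$$|y(t_n)-y_n|+\big|t_{n+1}-t_n-\tau(|y_n|)\big|\le CD^{1/3}\qquad(n\in\mathbb Z).$$

*Its $n$th burst is nonzero and lasts at most $2D$. The burst lies within $C\sqrt D$ of $x=0$ if $y_n>0$, and of $x=\pi$ if $y_n<0$. The constant $C$ does not depend on $D$ or the orbit.*

*(b) The onset states of these solutions form a compact invariant set, on which the return map has topological entropy $h_{\rm top}(\Sigma_\delta)$. Periodic sequences give periodic solutions. All these solutions are exponentially unstable.*

By Proposition 3.1(a), the entropy is positive when $\delta$ is small. By part (b), at small $g$ one can prescribe the side of every burst, subject only to a fixed bound on repetitions. Any finite stretch of these solutions of (2.3) is reproduced by large networks with the Bernoulli connectivity used in [8] (Appendix 5.7).

### 3.3. Standing waves

For every $g>0$, the equation $F(z)=-z$ has one solution $z_*\in(0,\kappa)$. It describes bursts that alternate between two opposite points.

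**Theorem 3.3.** *Fix $E>1$, $0<\kappa<1$, and a positive $g\ne g_s$. For all sufficiently small $D$, each mean-field equation has an even periodic solution that is rotated by $\pi$ after half a period. Its modulation depth at onset is $z_*+O(D^{1/3})$, and its period is*

$$2\log\frac{\kappa+z_*}{\kappa-z_*}+O(D^{1/3}).$$

*If $g<g_s$, this wave is unstable. If $g>g_s$, it is orbitally stable in the following sense. Fix a time in $(t_n+3D,t_{n+1})$ and perturb the voltages by a sufficiently small bounded amount, not necessarily even in $x$. The subsequent onset states converge exponentially to those of a rotated copy of the wave.*

### 3.4. Chaotic statistics of the spiking network

An invariant set of positive entropy need not be visible in typical activity. We next determine what the stochastic network does over infinite time.

The decomposition (3.1) also holds for (2.1), with deficits $Q_j$. We start from $A=B=0$, with no spikes before time zero. Between arrivals, $(A,B)$ decays at unit rate. When a spike of neuron $j$ arrives, it jumps by

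$$w\,(1,-\kappa e^{ix_j}),\qquad w=\frac K{aN}.$$

Thus $w$ is the scaled weight of one synapse, and $|B|\le\kappa A$. Given $w$ and $N$, we determine $D$ by (2.2), so $D\asymp N^{-2/5}$. Write $y_n$ for $B/A$ at the $n$th onset and $z_n=|y_n|$.

**Theorem 3.4.** *Fix $E>1$, $0<\kappa<1$, and $0<g<g_c$. Let $\psi$ be continuous on $[0,\kappa]^{k+1}$ and let $\varepsilon>0$. There is $w_0>0$ such that, for each $w\in(0,w_0)$, the following holds for all sufficiently large $N$.*

*From any initial voltages $v_i(0)\le E$, the network (2.1) almost surely has infinitely many onsets, and*

$$\limsup_{M\to\infty}\left|\frac1M\sum_{n=1}^M\psi(z_n,\dots,z_{n+k})-\int\psi(z,Tz,\dots,T^kz)\,d\mathfrak m(z)\right|\le\varepsilon.\tag{3.6}$$

*Moreover, outside a set of indices of upper density at most $\varepsilon$, the $n$th burst lies within $\varepsilon$ of $\arg y_n$, and $|y_{n+1}-F(y_n)|\le\varepsilon$.*

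In this limit each burst determines the next one. Nevertheless, by Proposition 3.1(c), the sequence of stays and switches retains entropy at least $\log\lambda$ per burst. The irregularity survives the removal of spiking noise.

## 4. Discussion

Purely inhibitory cosine coupling and one delay suffice for spatiotemporal chaos. The mechanism works for arbitrarily weak spatial modulation. It requires no adaptation, heterogeneity, or excitation.

The calculation also explains why the approximation of [8] succeeds in this regime. Only a fraction $O(D^2)$ of the neurons at any location fire in a burst. Their resets leave a small, contracting memory, so all three mean-field equations have the same limiting map.

The results have several limits. We give no numerical value for how small $D$ must be. The mixed-mode examples simulated in [8] have $|J_1|>|J_0|$ and are not covered. Theorem 3.2 does not assert that its invariant set attracts, and the deterministic equations may also have stable periodic solutions. Theorem 3.4 is global, but it uses all-to-all connectivity and a different order of limits, in which finite-size noise dominates the corrections due to the delay. Whether (2.3) has a strange attractor at fixed $D$ remains open.

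## 5. Appendix

### 5.1. Further reading

Reducing a delay equation to a map during intervals without feedback is a classical idea [2, 10]. The variation estimate below is Rychlik's [23], and the uniqueness argument is that of Li and Yorke [14]. Lemma 5.1 is a version of Ledrappier's entropy criterion [13]. We prove these facts because our map has unbounded slope.

For stochastic stability of expanding interval maps, see [12]. The use of entropy to identify a zero-noise limit follows the idea of [7]. Our noise is discrete and degenerates at the singularity, so we supply the required argument.

We use two published results on continuous interval maps $T$.

- If $T$ is piecewise monotone, $h_{\rm top}(T)$ is the exponential growth rate of the number of monotone pieces of $T^k$ [16].
- If $0<h<h_{\rm top}(T)$, then for arbitrarily large $k$ there are at least $e^{kh}$ disjoint closed intervals, each mapped by $T^k$ over all of them [15].

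### 5.2. The Lorenz map

*Proof of Proposition 3.1.* From (3.4), $F$ is increasing on $(0,1)$, $F(0^+)=-\kappa$, $F(z)<z$, and $F'(0^+)=\infty$. Differentiation gives

$$F'(z)-1=\frac{\nu}{(1+\nu)^2}\left(\frac{4z^2+2\kappa z+\kappa-z}{2z(1-z)}-\nu\right).\tag{5.1}$$

Hence $\lambda>1$ when $g<g_c$. It follows that $F(\kappa)>0$, so $F$ has one zero $z_c\in(0,\kappa)$.

Let $\mathcal P$ be the partition of $[0,\kappa]$ at $z_c$, and put $\mathcal P_k=\bigvee_{j<k}T^{-j}\mathcal P$. Its elements, called cylinders, are intervals of length at most $\kappa\lambda^{-k}$.

(a) Two orbits with the same signs coincide, since otherwise their distance grows by at least $\lambda$ at each step. Since $\Omega_\delta$ is compact, the sign map is a homeomorphism onto $\Sigma_\delta$.

The first cited result gives $h_{\rm top}(T)\ge\log\lambda$. Take the intervals from the second result, with $h<\log\lambda$. Discard those containing any of $0,T0,\dots,T^{k-1}0$. At least $e^{kh}-k$ remain.

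The points whose $T^k$-orbits stay in the remaining intervals form a compact set. Their $T$-orbits never meet zero, so they stay above some $\delta>0$. By compactness, every two-sided sequence of remaining intervals is followed by an orbit. Choosing signs lifts this orbit to $\Omega_\delta$. Thus $h_{\rm top}(\Sigma_\delta)\ge k^{-1}\log(e^{kh}-k)$, which proves (a).

(b) For small $g$, we have $F^j(\kappa)>0$ for $j\le m$. Let $\phi$ invert the positive branch of $F$. The points $p_j=\phi^j(0)$ then satisfy $0<p_1<\dots<p_m<\kappa$. Put $\delta=\phi(-p_m)>0$.

Given signs $s_n$, let $l_n\le m$ count the terms from $n$ to the end of its run. The inverse branch with sign $s_n$ maps $s_{n+1}[\delta,p_{l_{n+1}}]$ into $s_n[\delta,p_{l_n}]$. Compactness gives an orbit through these intervals.

(c) Put $\gamma_k=1/|(T^k)'|$. Since $1/F'$ is smooth in $\sqrt z$, $\gamma_k$ is continuous and of bounded variation on each cylinder. Extend functions by zero, and define

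$$S_k(\phi)=\sum_{Z\in\mathcal P_k}\operatorname{Var}(\phi\gamma_k1_Z).$$

Choose $k_0$ with $\gamma_{k_0}\le1/12$. Cut its cylinders into finitely many intervals $U$ on which its variation is at most $1/12$. Then

$$\operatorname{Var}(\phi\gamma_{k_0}1_U)\le\tfrac1{12}\operatorname{Var}_U\phi+\tfrac14\sup_U|\phi|\le\tfrac13\operatorname{Var}_U\phi+C\int_U|\phi|.$$

Apply this to the pushforward of each density $\phi1_Z$ under $T^k$. Summing gives $S_{k+k_0}(\phi)\le S_k(\phi)/3+C\|\phi\|_1$. Consequently, for some $C_1\geq1$ and all $\phi$ of bounded variation,

$$\limsup_{k\to\infty}S_k(\phi)\le C_1\|\phi\|_1.\tag{5.2}$$

The variation of the $k$th pushforward of $\phi$ is at most $S_k(\phi)$. Cesàro averaging and Helly's theorem therefore give an invariant density. By $L^1$ approximation, (5.2) also shows that every invariant density has bounded variation.

Each invariant density is thus positive on an interval. The iterates of that interval grow until one contains $z_c$ in its interior. Hence the density is positive almost everywhere near $z_c$. If there were two invariant probability densities, the positive and negative parts of their difference would also be invariant. Both would be positive near $z_c$, which is impossible.

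Finally, the density of $\mathfrak m$ is bounded. Therefore $\mathfrak m(Z)\le C\lambda^{-k}$ for $Z\in\mathcal P_k$, which gives the entropy bound. ∎

**Lemma 5.1.** *Let $0<g<g_c$, and let $\mathfrak m'$ be a $T$-invariant probability measure with $\mathfrak m'\{0\}=0$. If*

$$H_{\mathfrak m'}(\mathcal P_k)\ge k\int\log F'\,d\mathfrak m'\qquad\text{for every }k,$$

*then $\mathfrak m'=\mathfrak m$.*

*Proof.* All cylinder endpoints are null, by invariance, $T(z_c)=0$, and $T^{-1}\{\kappa\}=\{0\}$. Put $\omega(Z)=\sup_Z\gamma_k$. The hypothesis implies

$$\sum_{Z\in\mathcal P_k}\mathfrak m'(Z)\log\frac{\mathfrak m'(Z)}{\omega(Z)}\le0.$$

Let $U$ be a finite union of intervals. Apply (5.2) to the indicator of a slight enlargement of $U$. For large $k$, the cylinders meeting $U$ have total $\omega$-weight at most $2C_1|U|$. The other cylinders have total weight at most $2C_1$.

The log-sum inequality on these two groups gives

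$$\mathfrak m'(U)\log(1/|U|)\le\log(4C_1).$$

This extends to open sets by approximation from inside. Hence $\mathfrak m'$ is absolutely continuous, and Proposition 3.1(c) applies. ∎

### 5.3. The mean-field return map

Put $p=(u-Q)_+$. In (2.3), $Q$ jumps by $a^{-1}+p$ at rate $ap$. In (2.4), $\dot Q=-Q+p(1+ap)$. In (2.5), $\dot Q=-Q$.

For two inputs $u,\tilde u\le1$, we can couple the deficits so that

$$\mathbb E|Q-\tilde Q|(t)\le e^{Ct}\left(\mathbb E|Q-\tilde Q|(0)+C\int_0^t|u_+-\tilde u_+|\,ds\right).\tag{5.3}$$

For (2.3), use a common Poisson measure. Simultaneous jumps occur at rate at most $a$ and increase the distance by at most $|p-\tilde p|$. Unmatched jumps occur at rate $a|p-\tilde p|$ and have size at most $a^{-1}+1$. Since $Q,\tilde Q\ge0$, we have $|p-\tilde p|\le|u_+-\tilde u_+|+|Q-\tilde Q|$. Gronwall's inequality gives (5.3). For the other two equations it applies directly.

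An *onset state* is a pair $(y,\xi)$, where $\xi_x$ is the law of $Q(x)$. For (2.4) and (2.5), these laws are point masses. Let $\mathcal M$ be the set of measurable families with $\sup_x\mathbb EQ(x)\le D^{5/3}$. It is complete for

$$d(\xi,\tilde\xi)=D^{-3/2}\sup_x\mathcal W_1(\xi_x,\tilde\xi_x),$$

where $\mathcal W_1$ is the Wasserstein distance.

**Lemma 5.2.** *Fix $g>0$ and a compact interval $Y\subset(0,1)$. There are $C$ and $\theta<1$ such that, for small $D$, every $(y,\xi)\in Y\times\mathcal M$ leads to a next onset state $(y',\xi')$ after a time $\tau'$. The burst is nonzero and is supported in $|x|\le C\sqrt D$, $t\le2D$. The new mean deficits are at most $\theta D^{5/3}$.*

*Put $R=y'-F(y)$ and $\eta=CD^{1/6}$. For two such states, put $\Delta=|y-\tilde y|+d(\xi,\tilde\xi)$. Then*

$$|R|+|\tau'-\tau(y)|\le CD^{1/3},\qquad|R-\tilde R|\le\eta\Delta,\qquad d(\xi',\tilde\xi')\le\theta\,d(\xi,\tilde\xi)+\eta\Delta.\tag{5.4}$$

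*Proof.* Recall that $K\asymp D^{-5/2}$ and $b=y/(1-y)$.

*I. The burst ends.* For $k=0,1$, define

$$M_k(t)=K\int_0^te^s\langle e^{ikx}\rho(\cdot,s)\rangle\,ds,$$

with $M_k=0$ for $t<0$. Solving (3.2) gives

$$\begin{aligned}u&=u^0-e^{D-t}\Big[M_0(t-D)+\kappa\operatorname{Re}\big(M_1(t-D)e^{-ix}\big)\Big],\\ u^0&=1-e^{-t}\big(1+b(1-\cos x)\big).\end{aligned}\tag{5.5}$$

The bracket is at least $(1-\kappa)M_0(t-D)$. For $t\le3D$ we thus have $u\le3D$, and firing is confined to $X=\{|x|\le C\sqrt D\}$. On $X\times[0,3D]$,

$$u^0=t-bx^2/2+O(D^2),\qquad|\partial_bu^0|\le CD.$$

Comparison with $\tilde u=\tilde Q=0$ in (5.3) gives $\mathbb EQ\le D^{5/3}+CD^2$ for $t\le3D$. Since $u=u^0$ until time $D$,

$$M_0(t)=\mu\,(t/D)^{5/2}+O(tD^{-1/3})\qquad(0\le t\le D).$$

In particular, $M_0(D^{4/3})\ge cD^{5/6}$. Put $t_e=D+D^{4/3}$. By (5.5), $u\le3D-cD^{5/6}<0$ on $[t_e,3D]$.

By time $3D$, all inhibition from the burst has arrived. From then until the next onset, $(A,B)=e^{-t}(A_*,B_*)$, where

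$$A_*=1+b+e^DM_0(t_e),\qquad B_*=b-\kappa e^DM_1(t_e).$$

Therefore

$$y'=B_*/A_*,\qquad e^{\tau'}=A_*-|B_*|\ge1+(1-\kappa)M_0(D)\ge1+c.\tag{5.6}$$

*II. Comparison of two bursts.* For $t\le D$, (5.3) gives

$$\mathbb E|Q-\tilde Q|\le D^{3/2}d(\xi,\tilde\xi)+CD^2\Delta.\tag{5.7}$$

For $t\le D^{4/3}$, both rates are supported in $|x|\le CD^{2/3}$. They differ there by at most $CD^{4/3}\Delta$. Hence, on this time interval,

$$|M_k-\tilde M_k|\le CK\,D^{4/3}D^{2/3}D^{4/3}\Delta\le CD^{5/6}\Delta.$$

By (5.5), $|u-\tilde u|\le CD^{5/6}\Delta$ on $X\times[D,t_e]$. Another application of (5.3) extends (5.7) to $t\le t_e$.

*III. The burst strength.* Split $e^DM_k(t_e)$ into

$$K\!\int_0^D\!e^{D+s}\langle e^{ikx}u^0_+\rangle\,ds\;+\;K\!\int_0^D\!e^{D+s}\langle e^{ikx}(\rho-u^0_+)\rangle\,ds\;+\;K\!\int_D^{t_e}\!e^{D+s}\langle e^{ikx}\rho\rangle\,ds.$$

The first term equals $g/\sqrt b+O(D)$ in $C^1$ as a function of $b$. Indeed, its integrand is supported in $|x|<\sqrt{2s/b}\,(1+O(D))$. There, $\cos kx=1+O(D)$ and $\partial_bu^0=-\frac12x^2(1+O(D))$.

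The second term is $O(D^{2/3})$. To compare two copies, write $u_+-(u-Q)_+=\chi(u,Q)$. This function is $1$-Lipschitz in $Q$, and $\partial_u\chi=1_{\{0<u<Q\}}$. By (5.7), changing $Q$ contributes $O(D^{1/2}\Delta)$. For each intermediate value of $b$, Markov's inequality gives

$$\mathbb P(0<u^0<Q)\le1_{\{0<u^0<D^{4/3}\}}+2D^{1/3}.$$

Since $\partial_tu^0\ge1/2$, the integral of this bound over $[0,D]$ is $O(D^{4/3})$. Changing $b$ therefore contributes $O(K\sqrt D\,D\,D^{4/3}\Delta)=O(D^{1/3}\Delta)$.

The third term is $O(K\sqrt D\,D^{4/3}D)=O(D^{1/3})$. By Step II, two copies differ by $O(K\sqrt D\,D^{4/3}D^{5/6}\Delta)=O(D^{1/6}\Delta)$.

Thus $e^DM_k(t_e)-\mu$ has size $O(D^{1/3})$ and Lipschitz constant $O(D^{1/6})$. Equation (5.6) gives the first two bounds in (5.4), as well as $|\tau'-\tilde\tau'|\le C\Delta$.

Finally, $Q(\tau')=e^{t_e-\tau'}Q(t_e)$, with $e^{t_e-\tau'}$ uniformly below one. This gives the bound on the new deficits. Changing $\tau'$ contributes at most $CD^{5/3}\Delta$ to their distance. Together with (5.7), this proves the last bound in (5.4). ∎

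### 5.4. Construction of chaotic solutions and standing waves

If $\xi$ is even, then $y'$ is real and $\xi'$ is even. Rotation by $\pi$ extends Lemma 5.2 to $y\in-Y$.

*Proof of Theorem 3.2.* Choose a neighborhood $Y$ of $[\delta,\kappa]$ on which $F'\ge\lambda_1>1$. Given $(y_n)\in\Omega_\delta$, let $\phi_n$ be the inverse branch taking $y_{n+1}$ to $y_n$. It is defined on a neighborhood whose size is independent of $n$ and the orbit.

Consider sequences $(\hat y_n,\xi_n)$ with $|\hat y_n-y_n|\le LD^{1/3}$ and even $\xi_n\in\mathcal M$. Replace their $n$th entry by

$$\Big(\phi_n\big(\hat y_{n+1}-R(\hat y_n,\xi_n)\big),\ \ \xi'(\hat y_{n-1},\xi_{n-1})\Big).$$

For $L\ge C/(\lambda_1-1)$, this preserves the sequence space. In the supremum metric over both components, its Lipschitz constant is at most

$$\max\{(1+2\eta)/\lambda_1,\ \theta+2\eta\}<1.$$

The unique fixed point is an orbit of the return map. Joining its bursts proves (a).

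Uniqueness makes the construction commute with shifts, so periodic sequences give periodic solutions. Start the contraction from $\hat y_n=y_n$ and zero deficits. Each entry of each iterate depends continuously on the orbit, and the convergence is uniform. The onset states therefore form a compact factor of $\Omega_\delta$. Their future signs give the one-sided version of $\Sigma_\delta$ as a further factor. Both shifts have entropy $h_{\rm top}(\Sigma_\delta)$, so the return map does too.

For instability, take two nearby even states with $d(\xi,\tilde\xi)\le|y-\tilde y|$. By (5.4), their images satisfy the same inequality, and

$$|y'-\tilde y'|\ge(\lambda_1-2\eta)|y-\tilde y|.$$

A perturbation of $y$ thus grows geometrically until it reaches a size independent of $D$. ∎

*Proof of Theorem 3.3.* The equation $F(z)=-z$ reads $\nu(z)=2z/(\kappa-z)$. The left side decreases and the right side increases, so it has one solution $z_*$. That solution increases with $g$.

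At $z_*$, the bracket in (5.1) equals

$$\frac{(z_*+\kappa)\big(\kappa-(3-2\kappa)z_*\big)}{2z_*(1-z_*)(\kappa-z_*)}.$$

It vanishes at $z_*=\kappa/(3-2\kappa)$, which corresponds to $g=g_s$. Also, $\tau(z_*)=\log(1+\nu(z_*))$, which gives the stated period.

If $g<g_s$, then $F'(z_*)>1$. Apply the preceding construction and instability argument to $y_n=(-1)^nz_*$. Uniqueness gives the half-period symmetry.

If $g>g_s$, then $0<F'\le\lambda_0<1$ near $z_*$. Compose the return map with rotation by $\pi$. By (5.4), this is a contraction on the even states with $|y-z_*|\le LD^{1/3}$, for suitable $L$. Let $(\hat y,\hat\xi)$ be its fixed point.

We next allow perturbations that are not even. Along the wave, $B$ is real and $u_+$ is supported in an arc of length $O(\sqrt D)$. Thus $|\partial_xu_+|\le C\sqrt D$. Let $\hat\xi^\phi$ denote rotation by $\phi$. Applying (5.3) at $x$ and $x+\phi$ over one burst gives

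$$d(\hat\xi,\hat\xi^\phi)\le\theta\,d(\hat\xi,\hat\xi^\phi)+C|\phi|,$$

after increasing $\theta<1$ if necessary. Hence $d(\hat\xi,\hat\xi^\phi)\le C|\phi|$.

Take any state with real $y$ at a small distance $\Delta$ from $(\hat y,\hat\xi)$. After one return and rotation by $\pi$, its amplitude has argument $O(\eta\Delta)$, by (5.4). Rotate this amplitude back to the positive axis. The new distance is at most

$$\big(\max\{\lambda_0,\theta\}+C\eta\big)\Delta.$$

The distances decay geometrically, and the corrective rotations are summable.

Finally, consider a voltage perturbation $\zeta$ with $|\zeta|\le a\varepsilon$ at the stated time. Represent it by replacing $A$ with $A-\varepsilon$ and $Q$ with $Q+\varepsilon-\zeta/a\ge0$. For small $\varepsilon$, the next onset state is close to the wave. Its deficits lie in $\mathcal M$, since those of the wave are at most $\theta D^{5/3}$. ∎

### 5.5. Bursts in the finite network

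In this section $w$ is fixed, and constants may depend on it. The condition $v_j(0)\le E$ gives $Q_j(0)\ge0$.

**There are infinitely many onsets.** Fix an integer $k$ with $(1-\kappa)wk>e^3$. Take $N\ge k$ large enough that $D\le1$. If $k$ spikes occur within time $D$, then $(1-\kappa)A>e^{2D}$ when the last one arrives. Since $A-|B|\ge(1-\kappa)A$, the network is then silent for longer than $2D$, until an onset.

Suppose that such clusters eventually cease. Then $A$, the deficits, and the number of spikes in transit are eventually below fixed bounds depending on $N$. From any state within those bounds, the following event has probability bounded below. No neuron fires for a fixed time long enough that every voltage exceeds $1+a/2$, and then all neurons fire within time $D$. The conditional Borel–Cantelli lemma gives a contradiction.

Onsets are separated by at least $D$. Each spike adds at most $E/a$ to $\sum_jQ_j$. At an onset all spikes have arrived and $A\le1/(1-\kappa)$. Thus, at every sufficiently late onset,

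$$\sum_jQ_j\le1+\frac{E}{aw(1-\kappa)}.\tag{5.8}$$

Let $W$ have density $\varphi(s)=\frac52s^{3/2}e^{-s^{5/2}}$ on $s>0$. For $z>0$, define $\mathcal N$, conditionally on $W$, by

$$\mathcal N=1+\operatorname{Poisson}\Big(\big((\mu/w)^{2/5}+W\big)^{5/2}-W^{5/2}\Big).$$

Put

$$G(z,m)=-\kappa+\frac{z+\kappa}{1+(1-z)m},$$

and let $p_w(z,\cdot)$ be the law of $|G(z,w\mathcal N)|$. This kernel is weakly continuous for $z>0$.

**Lemma 5.3.** *Let $N\to\infty$ along any onset states satisfying (5.8), rotated so that $y\ge0$. Let $y'$ be the amplitude at the next onset.*

*(a) If $y\to z>0$, then $y'$ converges in law to $G(z,w\mathcal N)$. The largest distance of a spike in the burst from $x=0$ tends to zero in probability.*

*(b) If $y\to0$ and $y/D\to\infty$, then $y'\to-\kappa$ in probability.*

*(c) If $y/D$ is bounded, then $|y'|/D\to\infty$ in probability.*

*Proof.* Until inhibition arrives, $u=u^0$. Let $\mathsf t_j$ be independent first firing times with the nondecreasing hazards $a(u^0(x_j,t)-e^{-t}Q_j)_+$. Each cumulative hazard is at most $at^2/2$. The spatial variation of $u^0_+$ is at most $2t$. By (5.8), the sum of the cumulative hazards is therefore

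$$\Lambda(t)=\frac Kw\int_0^t\langle u^0_+\rangle\,ds+O(t)\qquad(t\le1).$$

It follows that $S=\min_j\mathsf t_j$ is $O(D)$ in probability.

At time $S+D$, the first spike lowers $u$ everywhere by at least $(1-\kappa)w$. With probability tending to one, this keeps $u$ negative on $[S+D,S+3D]$. No neuron has fired twice, since recovery from reset takes at least $\log(E/a)$. On this event,

$$y'=\frac{b-\kappa w\sum_je^{\mathsf t_j+D}e^{ix_j}}{1+b+w\sum_je^{\mathsf t_j+D}},\tag{5.9}$$

where both sums run over $\mathsf t_j<S+D$.

In case (a), $\Lambda(Ds)\to(\mu/w)s^{5/2}$. The points $\mathsf t_j/D$ converge to a Poisson process with this cumulative intensity. Its first point is distributed as $(w/\mu)^{2/5}W$. The count in the unit interval starting there is $\mathcal N$. Firing requires $b(1-\cos x_j)<e^{\mathsf t_j}-1$, so all firing positions tend to zero. Now use (5.9).

In cases (b) and (c), $\Lambda(Ds)\to\infty$ for every $s>0$. Hence $S/D\to0$ and the number of spikes tends to infinity. In case (b), their positions still tend to zero, which proves the claim.

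In case (c), the denominator of (5.9) is $O(ND^2)=O(D^{-1/2})$ in probability. Condition on $S\le D$ and on the first neuron to fire. The remaining terms in the numerator are independent and bounded. Each is nonzero with probability $O(D^2)$. These probabilities have divergent sum, since $\Lambda(S+D)-\Lambda(S)\ge\Lambda(D)$.

The variance of the real or imaginary part of the numerator therefore diverges. By the Berry–Esseen inequality, its modulus exceeds one with probability tending to one. This proves (c). ∎

**Limits of time averages.** Take a limit point of the empirical laws of $(z_n,z_{n+1},\dots)$ as the number of bursts tends to infinity. Then take a limit point of such laws as $N\to\infty$. We use only realizations satisfying the countably many martingale laws of large numbers invoked below. The resulting law $\mathsf P_w$ is stationary and satisfies

$$\mathsf P_w(z_1\in\cdot\mid z_0)=p_w(z_0,\cdot)\ \text{ on }\{z_0>0\},\qquad\mathsf P_w(z_0=z_1=z_2=0)=0.\tag{5.10}$$

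For the first assertion, Lemma 5.3(a) gives convergence of conditional expectations of continuous functions. The convergence is uniform over states satisfying (5.8) with depth bounded away from zero. Apply the martingale law of large numbers to products $\psi_0(z_n)\psi_1(z_{n+1})$ from a countable dense family, with $\psi_0$ supported away from zero.

For the second assertion, fix $\varepsilon>0$. By part (b), there are $L$ and $\delta<\kappa/2$ such that, for large $N$, a depth in $[LD,\delta)$ is followed by one below $\delta$ with probability at most $\varepsilon$. By part (c), a depth below $LD$ is followed by another below $LD$ with probability at most $\varepsilon$.

Three consecutive depths in $[0,\delta)$ thus have upper frequency at most $2\varepsilon$. This follows from the martingale law applied to even and odd indices separately. The bound passes to weak limits because $[0,\delta)^3$ is relatively open. Letting $\varepsilon\to0$ proves (5.10).

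### 5.6. The limit of weak synapses

We show that any laws satisfying (5.10) converge, as $w\to0$, to the law of $(z,Tz,\dots)$ under $\mathfrak m$.

**I. The noise.** Put $\sigma=w^{2/5}$ and $\ell=\log(1/w)$, and define

$$F_W(z)=G\big(z,\ \mu+\tfrac52\sigma W\mu^{3/5}\big).$$

The function $\mu$ is bounded below on $(0,\kappa]$. Taylor expansion of the conditional mean of $w\mathcal N$ and the Poisson tail bound show that, outside an event of probability at most $w$,

$$W\le\ell,\qquad|G(z,w\mathcal N)-F_W(z)|\le C\ell\sqrt w.\tag{5.11}$$

This is uniform in $z$, because the relative error in $w\mathcal N$ is $O(\ell\sqrt w)$ and $m\,\partial_mG$ is bounded.

For $W\le\ell$, passing from $F$ to $F_W$ changes both $\nu$ and $\nu'$ by factors $1+o(1)$. Therefore, uniformly on $(0,\kappa]$,

$$F_W=F+o(1),\qquad F_W'=(1+o(1))F'.\tag{5.12}$$

The equation $F_W(z)=y$ is equivalent to $W=h(z,y)/\sigma$, where

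$$h(z,y)=\frac25\mu^{-3/5}\left(\frac{z-y}{(y+\kappa)(1-z)}-\mu\right).$$

On $\{W\le\ell\}$, the density of $F_W(z)$ is thus $\sigma^{-1}(\varphi1_{[0,\ell]})(h/\sigma)\,|\partial_yh|$.

Fix $\delta>0$ and restrict to $z\ge\delta$. The density vanishes unless $y+\kappa$ is bounded away from zero. For such $y$, the function $h$ is smooth and $h_+$ is nondecreasing in $z$. Since $\varphi1_{[0,\ell]}$ has uniformly bounded variation, the density has supremum and variation in $z$ at most $C_\delta/\sigma$.

For an interval $U$, put $q_U(z)=\mathbb P(W\le\ell,\ F_W(z)\in U)$. Integration over $U$ gives

$$\sup_{[\delta,\kappa]}q_U+\operatorname{Var}_{[\delta,\kappa]}q_U\le C_\delta|U|/\sigma.\tag{5.13}$$

Since $T(0)=\kappa$, (5.11)–(5.13) imply $\sup_{z>0}p_w(z,\{0\})\to0$. By (5.10) and stationarity,

$$\mathsf P_w(z_0=0)\le2\,\mathsf P_w(z_0>0,\ z_1=0)\longrightarrow0.$$

Every limit of $\mathsf P_w$ is consequently the law of $(z,Tz,\dots)$ under some invariant measure $\mathfrak m'$. Fix a subsequence converging to such a limit.

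**II. An entropy inequality.** Let $X_0,X_1$ take finitely many values and have the same distribution. Write $p(I,J)=\mathbb P(X_1=J\mid X_0=I)$. Assign each value $I$ a class $c(I)$, and put

$$\mathsf S(c,J)=\sum_{I:\,c(I)=c}p(I,J),$$

omitting values of probability zero. With $c=c(X_0)$, equality of the marginals gives

$$-\mathbb E\log p(X_0,X_1)=H(X_0\mid X_1)=H(c\mid X_1)+H(X_0\mid c,X_1).$$

By Gibbs' inequality, the last term is at most $-\mathbb E\log\big(p(X_0,X_1)/\mathsf S(c,X_1)\big)$. Hence

$$-\mathbb E\log\mathsf S(c,X_1)\le H(c\mid X_1).\tag{5.14}$$

**III. The partition.** Fix $L>24$. Choose $\delta\in(0,z_c)$, not an atom of $\mathfrak m'$, so small that $F'\ge L$ and $T>2\delta$ on $(0,\delta]$. Put $\epsilon=w^{9/20}$, so that

$$\ell\sqrt w\ll\epsilon\ll\sigma.$$

Use the three classes $[0,\delta]$, $(\delta,z_c]$, and $(z_c,\kappa]$. Divide the last two into cells of length $(1+o(1))\epsilon$. Divide the first into the cell $\{0\}$ and cells of length $(1+o(1))\epsilon/L$. Let $X_0,X_1$ be the cells containing $z_0,z_1$ under $\mathsf P_w$.

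For a target cell $J$, let $J^+$ be its enlargement by $C\ell\sqrt w$. For $I\neq\{0\}$, (5.11) gives

$$p(I,J)\le w+\sup_Iq_{J^+}+\sup_Iq_{-J^+}.$$

The terms $w$ sum to $o(1)$ over all cells.

For the first class, fix $W\le\ell$. The slope of $F_W$ is at least $L/2$ there. Each of the sets $\pm J^+$ therefore meets the images of at most five cells. Including the cell $\{0\}$ gives $\mathsf S(c,J)\le12$.

For either other class, we have

$$\sum_I\sup_Iq_{\pm J^+}\le\frac{1+o(1)}\epsilon\int q_{\pm J^+}\,dz+\operatorname{Var}q_{\pm J^+},$$

with the sum, integral, and variation taken over that class. The variation is $o(1)$ by (5.13).

Only points with $T(z)$ within $o(1)$ of $J$ contribute. In one class, these lie in an interval of length $o(1)$. If $z$ is any such point, Fubini's theorem and (5.12) bound the integral by $(1+o(1))|J^+|/F'(z)$. When $J\subset(\delta,\kappa]$, only one sign contributes. Thus

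$$\mathsf S(c,J)\le\begin{cases}1/F'(z)+o(1),&J\subset(\delta,\kappa],\\[2pt] 2/\big(LF'(z)\big)+o(1),&J\subset[0,\delta].\end{cases}\tag{5.15}$$

If there is no such point, the sum is $o(1)$. In particular, $\mathsf S\le12$ in all cases.

**IV. Identification of the limit.** On $\{z_0>\delta\}$, we may take $z=z_0$ in (5.15), except with probability at most $w$. Step I and the choice of $\delta$ also give

$$\mathsf P_w(z_0>\delta,\ z_1\le\delta)\longrightarrow\mathfrak m'[0,\delta].$$

Substitution in (5.14) yields

$$\int_{(\delta,\kappa]}\log F'\,d\mathfrak m'+\mathfrak m'[0,\delta]\log\frac L{24}\le\liminf_{w\to0}H(c\mid X_1).\tag{5.16}$$

The right side is at most $\log3$. Since $L$ is arbitrary, $\mathfrak m'\{0\}=0$. All cylinder endpoints are therefore null.

Now condition only on the element of $\mathcal P_k$ containing the midpoint of $X_1$. This can only increase the conditional entropy. The resulting finite joint distributions converge, so the right side of (5.16) is at most

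$$H_{\mathfrak m'}(\mathcal P\mid T^{-1}\mathcal P_k)+H_{\mathfrak m'}\big(\{[0,\delta],(\delta,\kappa]\}\big).$$

Drop the nonnegative second term on the left of (5.16) and let $\delta\to0$. We obtain

$$\int\log F'\,d\mathfrak m'\le H_{\mathfrak m'}(\mathcal P_{k+1})-H_{\mathfrak m'}(\mathcal P_k)\qquad(k\ge0).$$

Summation and Lemma 5.1 give $\mathfrak m'=\mathfrak m$.

*Proof of Theorem 3.4.* Suppose that (3.6) failed. There would be arbitrarily small $w$ and, for each, arbitrarily large $N$ with an empirical limit violating it. Compactness would give stationary laws satisfying (5.10) whose integrals of $\psi$ stay at least $\varepsilon$ from the stated value. This contradicts Steps I–IV.

For the last assertion, choose $\delta$ with $\mathfrak m[0,2\delta]<\varepsilon/4$. Apply (3.6) to a continuous cutoff. For small $w$ and large $N$, the indices with $z_n\le\delta$ then have upper density at most $\varepsilon/2$.

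At every other sufficiently late onset, Lemma 5.3(a), (5.11), and (5.12) bound the conditional probability that either conclusion fails by $\varepsilon/2$. The martingale law of large numbers completes the proof. ∎

### 5.7. The mean-field limit with random connectivity

We record the standard coupling argument, as in [9]. Fix $K$, $D$, and $p\in(0,1]$. Multiply each synapse in (2.1) by $c_{ij}/p$, with independent Bernoulli$(p)$ variables $c_{ij}$.

Start with no spikes in transit and with independent voltages at most $E$. Assume that they are independent of the graph and that their laws are $\mathcal W_1$-continuous in $x$. The onset states in Theorem 3.2 have this continuity, because it is a closed condition preserved by (5.3).

Drive $v_i$ and a copy $V_i$ of (2.3) at $x_i$ by the same Poisson measure, from the same initial value. Let $\bar n_i$ count the spikes of $V_i$, and put $e_N(t)=N^{-1}\sum_i\mathbb E|v_i-V_i|(t)$. The expected number of unmatched spikes per neuron is at most $\int_0^te_N$.

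Intensities are at most $a$, resets have size at most $E$, and $c_{ij}/p\le1/p$. Thus the differences due to leak, reset, and unmatched input are bounded by $C\int_0^te_N$. The remaining error is

$$\frac KN\sum_j\frac{c_{ij}}p\big(1+\kappa\cos(x_i-x_j)\big)\bar n_j(t-D)-\int_0^tI(x_i,s)\,ds.$$

Its variance is $O(1/N)$ by independence. Its mean tends to zero uniformly in $i$, by convergence of Riemann sums. Gronwall's inequality gives $e_N\to0$ on bounded time intervals. For every continuous $\phi$, it follows that

$$\frac1N\sum_j\phi(x_j)n_j(t)\longrightarrow\int_0^t\langle\phi\,r(\cdot,s)\rangle\,ds\qquad\text{in probability.}$$
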